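# A Conditionally Tight Exponent for Weakly Learning 2-Term DNFs using Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghoshal and Saket proved that it is NP-hard to learn a 2-term DNF to accuracy $1/2+\nu$ using a function of $\ell$ halfspaces, for all constants $\nu>0$ and $\ell$. We determine the exponent of $n$ to which $\nu$ can be lowered, assuming the Small Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPTIME}(N^{O(\log N)})$. Under these assumptions, for every $\varepsilon>0$, no polynomial time algorithm distinguishes the following cases for a distribution on $\{0,1\}^n\times\{0,1\}$.

- **YES Case.** A 2-term DNF has accuracy $1$, and one of its terms has accuracy $1-o(1)$.
- **NO Case.** Every function of $o(\log n/\log\log n)$ halfspaces has accuracy at most $1/2+n^{-1/2+\varepsilon}$.

The exponent cannot be improved. We give an unconditional randomized polynomial time algorithm which, on any data consistent with a 2-term DNF, finds a *single* halfspace of accuracy $1/2+\Omega(1/\sqrt{n\log n})$.

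We also show that any polynomial size sample consistent with a 2-term DNF can be efficiently fitted by a function of $\tilde O(\sqrt n)$ ANDs. Under the same assumptions, functions of $n^{1/2-\varepsilon}$ ANDs do not suffice even for constant advantage.

## 1 Introduction

The complexity of learning a 2-term DNF depends on the form of the hypothesis. Valiant [Val84] gave an efficient learner that outputs a CNF, while Pitt and Valiant [PV88] showed that proper learning is NP-hard. Khot and Saket [KS08] ruled out weak learning by DNFs with any constant number of terms. Ghoshal and Saket [GS19] extended this to arbitrary functions of constantly many halfspaces, on instances where a single AND is already almost correct.

Say that a hypothesis has *advantage* $\nu$ if its accuracy is $1/2+\nu$. The theorem of [GS19] excludes every constant advantage. It cannot extend to every inverse polynomial, because Valiant's algorithm easily yields one halfspace with advantage $\Omega(1/n)$ (see Section 8). This leaves the following question.

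$$\textit{What advantage can be efficiently achieved on 2-term DNFs using a few halfspaces?}$$

We show that the answer is $n^{-1/2\pm o(1)}$. The hardness side uses the Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [RS10].

**Theorem 1.1.** *Assume SSEH and $\mathsf{NP}\not\subseteq\mathsf{BPTIME}(N^{O(\log N)})$. For every $\varepsilon>0$ there is $c>0$ such that no randomized polynomial time algorithm, given the uniform distribution on a list of $\mathrm{poly}(n)$ labeled points of $\{0,1\}^n$, distinguishes the following cases.*

- *YES Case: There are ANDs $\mathcal A_1,\mathcal A_2$ such that $\mathcal A_1\vee\mathcal A_2$ has accuracy $1$, and $\mathcal A_1$ has accuracy at least $1-2^{-c\sqrt{\log n}}$.*
- *NO Case: Both of the following hold.*
  - *(a) Every function of at most $c\log n/\log\log n$ halfspaces has advantage at most $n^{-1/2+\varepsilon}$.*
  - *(b) For every $\ell$, every function of $\ell$ ANDs has advantage at most $\ell\, n^{-1/2+\varepsilon}$.*

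The halfspaces may have arbitrary real coefficients. One can run a PAC learner on the list and evaluate its output, so the same bounds apply to efficient learners. Both exponents are optimal.

**Theorem 1.2.** *There is a randomized polynomial time algorithm which, given a distribution on $m\ge2$ labeled points consistent with a 2-term DNF, finds with high probability*

- *(a) one halfspace with advantage $\Omega(1/\sqrt{n\log n})$, and*
- *(b) a list of $O(\sqrt n\log^2m)$ ANDs whose values determine the label on all $m$ points.*

Halfspaces have VC dimension $n+1$, so part (a) gives a weak PAC learner with the same advantage from $O(n^2\log n)$ examples. Part (b) concerns only the given points.

An AND is a halfspace. Hence, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the theorem of [GS19] extends neither to $\nu=n^{-1/2-\varepsilon}$ with $\ell=1$, nor to $\ell=n^{1/2+\varepsilon}$ with any $\nu<1/2$.

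Theorem 1.1 needs stronger assumptions than [GS19], so it does not subsume that NP-hardness result. We also leave open whether ANDs can be replaced by general halfspaces in part (b) of Theorem 1.1.

### 1.1 Other Related Work

Feldman, Guruswami, Raghavendra and Wu [FGRW12] showed that a noisy AND is NP-hard to learn with constant advantage by one halfspace. Under average-case assumptions there are results for unrestricted hypotheses. Daniely [Dan16] excludes inverse polynomial advantage for noisy halfspaces, and Daniely and Vardi [DV21] prove hardness for DNFs with $\omega(1)$ terms. No such result is possible for two terms, by Valiant's algorithm. We know of no published inverse polynomial hardness bound on the advantage of halfspaces for 2-term DNFs.

Our reduction starts from Manurangsi's SSEH-hardness of finding balanced bicliques [Man17]. This is our only use of SSEH.

### 1.2 Overview of the Reduction

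After negating the labels, the target is a 2-clause CNF. We borrow the basic design of [GS19]. Each clause has its own group of variables, both labels see the same heavy noise, and the 1-points receive an additional sparse perturbation that satisfies both clauses.

From the biclique instance we construct sets on which noise may be placed. In the NO case, every moderately large set of variables meets almost all the noise sets. In the YES case, some large set $S$ misses most of them. This gives a noisy OR.

To remove the errors, we give each clause $K$ blocks of variables, with $G$ copies of the construction in each block. A point uses block $i$ of the first clause with the $j$th noise pattern, and block $j$ of the second clause with the $i$th noise pattern. Each pattern meets $S$ in only a few copies, which we call its bad copies.

Now fix a tournament on the copies in which every small set is beaten by one vertex. In block $i$, the clause reads a copy that beats all the bad copies of pattern $i$. If noise satisfied both clauses, two copies would beat each other. So no 0-point is misclassified.

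Each block has about $K$ variables, so $n\approx K^2$. We must therefore bound the advantage by about $1/K$.

### 1.3 Sketch of the Analysis

The analysis in [GS19] couples the 0-points with the 1-points and bounds the probability that a halfspace changes value. We use this method for ANDs. For halfspaces it is too weak, since flipping one bit changes a majority of $K$ bits with probability about $K^{-1/2}$.

We instead make the variables of a block the leaves of trees of constant depth, and randomize the noise rate at every level. Consider a character $\prod_\varphi z_\varphi^{x_\varphi}$ with $|z_\varphi|=1$. If $|\sum_\varphi(1-z_\varphi)|$ is small, the perturbation barely changes its expectation. If the sum is large, then at some level many sibling subtrees have large sums, and their random rates make the expectation vanish under both labels.

It remains to write a halfspace as a combination of characters of small total weight. For this we set aside a few variables and replace the other coefficients by integers with $O(\log^2n)$ bits. This step draws on Fourier bounds for small ball probabilities [Hal77], on dissociated sets as used by Tao and Vu [TV09], and on sign-preserving rounding in the spirit of Frank and Tardos [FT87].

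### 1.4 Organization

Section 2 collects preliminaries and Section 3 gives the reduction. Sections 4 and 5 prove completeness and soundness. Two lemmas used for soundness are proved in Sections 6 and 7. Section 8 proves Theorem 1.2.

## 2 Preliminaries

We write $\mathrm{pos}(t)=\mathbb 1\{t\ge0\}$. A halfspace is a function $\mathrm{pos}(\langle w,x\rangle-\theta)$, and there are $2^{O(n^2)}$ of them on $\{0,1\}^n$. ANDs and ORs may contain negated variables. Logarithms are to base 2. We use the Chernoff and Hoeffding bounds without restating them.

Negating the labels turns a 2-term DNF into a CNF $\mathcal C_1\wedge\mathcal C_2$ and preserves all our hypothesis classes. We work with this form from now on.

### 2.1 Balanced Biclique

SSEH states that for every $\eta>0$ there is $\delta_0>0$ such that the following is NP-hard. Given a regular weighted graph, decide whether some set containing a $\delta_0$ fraction of the vertices has edge expansion at most $\eta$, or every such set has edge expansion at least $1-\eta$.

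An instance of $\mathrm{Biclique}(\delta)$ is a bipartite graph with both sides indexed by $[N]$. A YES instance contains a complete bipartite subgraph with at least $N/3$ vertices on each side. A NO instance contains none with at least $\delta N$ vertices on each side.

**Theorem 2.1** ([Man17, Lemma 9]). *Assuming SSEH, $\mathrm{Biclique}(\delta)$ is NP-hard for every $\delta\in(0,1/6]$.*

The cited lemma has $(1/2-\delta)N$ in place of $N/3$.

### 2.2 Tournaments

**Lemma 2.2** (Erdős [Erd63]). *For all large $L$ there is a tournament on $4^L$ vertices such that, for every set of at most $L$ vertices, some vertex outside the set beats all its members.*

*Proof.* A random tournament fails with probability at most $4^{L^2}(1-2^{-L})^{4^L-L}=o(1)$. ∎

## 3 Hardness Reduction

Theorem 1.1 follows from Theorem 2.1 and the next theorem, which is unconditional.

**Theorem 3.1.** *For every $\varepsilon>0$ there are $\delta\in(0,1/6]$, $c>0$ and a randomized reduction with the following properties. It maps an instance of $\mathrm{Biclique}(\delta)$ to a list of labeled points of $\{0,1\}^n$, where $n=N^{\Theta(\log N)}$, in time $\mathrm{poly}(n)$. With probability $1-o(1)$, a YES (respectively NO) instance is mapped to the YES (respectively NO) case of Theorem 1.1.*

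**Parameters.** Fix an integer $H\ge\max\{5,7/\varepsilon\}$ and let $\delta=(3^{-H}/2)^{12}$. Assume throughout that $N$ is large in terms of $H$. Set

$$k=\lceil\log N\rceil,\qquad L=108H^2k,\qquad r=54L,\qquad G=4^L,\qquad \mu=3^{rk},$$

$$Q=\mu^H,\qquad K=Q^H,\qquad p=\mu^{2H}/K,\qquad \tau=\mu^{4H},\qquad b=\frac1{16H}.$$

The number of variables will be $n=2GK^2$. We have $L^2=2H^2rk\ge\frac54\log K$ and $\log n=\Theta(L^2)$. Since $2G\le\mu$,

$$\mu^{2H^2}\le n\le\mu^{2H^2+2},\qquad\text{and so}\qquad \frac{\mu^{11H}}K\le\frac{\mu^{11H+1}}{\sqrt n}\le n^{-1/2+6/H}.\tag{1}$$

In particular, $\mu$ exceeds every fixed power of $\log n$. We call the elements of $[K]$ *seeds*.

### 3.1 The Noise Sets

**Lemma 3.2.** *In time $\mathrm{poly}(n)$ one can sample sets $A_{j,g}\subseteq[Q]$, for $j\in[K]$ and $g\in[G]$, such that the following holds with probability $1-o(1)$.*

- *(YES) There is $S\subseteq[Q]$ with $|S|\ge Q/(2\mu)$ such that every set $\mathrm{Bad}(j)=\{g:A_{j,g}\cap S\ne\emptyset\}$ has size at most $L$. Moreover, at most $2^{-L/2}K$ of these sets are nonempty.*
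- *(NO) For every $g$ and every $W\subseteq[Q]$ with $|W|\ge\mu$, at most $\mu$ seeds $j$ have $A_{j,g}\cap W=\emptyset$.*

*Proof.* We use a variant of the randomized graph product [BS92]. A left vertex and a right vertex *conflict* if they are not adjacent. A left tuple $u\in[N]^r$ *covers* a right tuple $v\in[N]^r$ if they conflict in at least $5r/6$ coordinates.

Give each $q\in[Q]$ a list of $k$ independent uniform left tuples, and say that $q$ covers $v$ if one of these tuples does. For each $(j,g)$, draw a list $R_{j,g}$ of $\lceil\log K\rceil$ independent uniform right tuples. Let $A_{j,g}$ be the set of $q$ that cover a member of $R_{j,g}$.

*YES case.* Let $(U^*,V^*)$ be the biclique, and let $S$ be the set of $q$ whose tuples all lie in $(U^*)^r$. Each $q$ lies in $S$ independently with probability at least $1/\mu$. So $|S|\ge Q/(2\mu)$ with probability $1-o(1)$.

Elements of $S$ cover only tuples with at least $5r/6$ coordinates outside $V^*$. By Hoeffding's bound, such tuples form a set $Z^*$ of density at most $e^{-r/18}=e^{-3L}$. The lists $R_{j,g}$ meet $Z^*$ independently, each with probability at most $\zeta=L^2e^{-3L}$, and $G\zeta\le2^{-L}$. Therefore

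$$\Pr[\mathrm{Bad}(j)\ne\emptyset]\le2^{-L},\qquad \Pr[|\mathrm{Bad}(j)|\ge L]\le(G\zeta)^L\le2^{-L^2}\le K^{-5/4}.$$

Markov's inequality and a union bound finish this case.

*NO case.* We first prove the following claim.

> Every set $\mathcal W$ of left tuples of density at least $3^{-Hr}$ covers at least half of the right tuples.

Reveal a uniform right tuple $v$ one coordinate at a time, and choose $u_1,u_2,\dots$ along the way. Let $\rho_h$ be the fraction of completions of $(u_1,\dots,u_h)$ that lie in $\mathcal W$. At step $h$, let $\Gamma$ be the set of choices of $u_h$ for which $\rho_h\ge\rho_{h-1}/2$.

- If $|\Gamma|\ge\delta N$, choose $u_h\in\Gamma$, in conflict with $v_h$ if possible. The set $\Gamma$ does not depend on $v_h$ and has fewer than $\delta N$ common neighbors. So we fail to get a conflict with probability less than $\delta$.
- If $|\Gamma|<\delta N$, call the step exceptional. Since $\Gamma$ accounts for at least half of the completions in $\mathcal W$, we can choose $u_h$ with $\rho_h\ge\rho_{h-1}/(2\delta)$.

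The final tuple $u$ lies in $\mathcal W$. If $t$ steps are exceptional, then

$$1=\rho_r\ge3^{-Hr}2^{-r}\delta^{-t}=\delta^{r/12-t},$$

so $t\le r/12$. By Markov's inequality, more than $r/12$ of the other steps fail with probability at most $12\delta\le1/2$. Otherwise $u$ covers $v$. This proves the claim.

Let $Z$ be any set containing fewer than half of the right tuples. By the claim, a given $q$ covers nothing outside $Z$ with probability at most $3^{-Hrk}=1/Q$. The probability that at least $\mu$ elements $q$ do so is at most $1/\mu!\le2^{-\mu}$.

Similarly, fix $g$ and a set $Z$ containing at least half of the right tuples. Each $R_{j,g}$ misses $Z$ with probability at most $1/K$. So at least $\mu$ seeds do so with probability at most $2^{-\mu}$.

There are $2^{N^r}$ sets $Z$, and $N^r\le2^{rk}=o(\mu)$. With probability $1-o(1)$, none of these events occurs for any $Z$ and $g$. Then any $W$ of size at least $\mu$ covers at least half of the right tuples, and $R_{j,g}$ contains one of them for all but at most $\mu$ seeds. ∎

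From now on, fix sets satisfying Lemma 3.2.

### 3.2 The Point-Label Distribution

**Coordinate set.** Let $\Omega=[G]\times[Q]^H$ and $V=|\Omega|=GK$. View $\Omega$ as the set of leaves of $G$ trees, whose nodes are the prefixes $\sigma=(g,q_1,\dots,q_h)$ with $0\le h\le H$. We identify a node with the set of leaves below it. A node with $h\ge1$ is *$j$-active* if $q_h\in A_{j,g}$.

The $n$ variables form blocks $X_1,\dots,X_K,Y_1,\dots,Y_K\in\{0,1\}^\Omega$.

> **Block distribution $\mathcal P_j^a$**, for a seed $j$ and $a\in\{0,1\}$.
>
> 1. For each $j$-active node $\sigma$, draw $\gamma_\sigma$ independently and uniformly from $[b,2b]$.
> 2. For each leaf $\varphi$, let $\lambda_\varphi=ap+\sum_\sigma\gamma_\sigma$, where the sum is over the $j$-active nodes containing $\varphi$.
> 3. Independently for each $\varphi$, set $x_\varphi=1$ with probability $\lambda_\varphi$, and $x_\varphi=0$ otherwise.
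>
> **Global distribution $\mathcal D_a$.** Draw independent uniform $i,j\in[K]$. Independently draw $X_i\sim\mathcal P^a_j$ and $Y_j\sim\mathcal P^a_i$. Set all other blocks to zero.

We always have $\lambda_\varphi\le p+2bH\le1/4$. Below an active node, $\lambda_\varphi\ge b$.

Couple $\mathcal D_0$ and $\mathcal D_1$ by using the same $i,j$, the same rates $\gamma$, and the same uniform variable to decide each bit. In the resulting pair $(x^0,x^1)$, each bit of the two chosen blocks differs with probability $p$.

The reduction draws $n^6$ independent pairs and outputs every $x^a$ with label $a$. Sampling the real numbers to $n$ bits changes the output distribution by an exponentially small amount, which we ignore.

## 4 Completeness

Fix a tournament on $[G]$ as in Lemma 2.2. For each seed $j$, choose $g(j)$ that beats every member of $\mathrm{Bad}(j)$. Define

$$\mathcal C_1=\bigvee_{i\in[K]}\ \bigvee_{\varphi\in\{g(i)\}\times S^H}X_{i,\varphi},\qquad \mathcal C_2=\bigvee_{j\in[K]}\ \bigvee_{\varphi\in\{g(j)\}\times S^H}Y_{j,\varphi}.$$

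Under $\mathcal D_1$, each clause is false with probability at most $\exp(-p|S|^H)\le\exp(-(\mu/2)^H)$. So with probability $1-o(1)$, both clauses hold on all the sampled 1-points.

Now take a point from $\mathcal D_0$ with indices $i,j$. If $\mathcal C_1$ holds, some leaf in $\{g(i)\}\times S^H$ lies below a $j$-active node. Thus $g(i)\in\mathrm{Bad}(j)$, and $g(j)$ beats $g(i)$. In the same way, if $\mathcal C_2$ holds then $g(i)$ beats $g(j)$. These cannot both happen, so $\mathcal C_1\wedge\mathcal C_2$ rejects every 0-point.

Finally, $\mathcal C_1$ accepts a 0-point only if $\mathrm{Bad}(j)\ne\emptyset$. With probability $1-o(1)$, its error on the list is at most $2^{-L/2}+1/n$. This is at most $2^{-c\sqrt{\log n}}$ for small enough $c$.

## 5 Soundness Analysis

In Sections 5–7 we assume the NO property of Lemma 3.2. Expectations over $j$ are over a uniform seed. For $y\in\mathbb C^\Omega$ and $\sigma\subseteq\Omega$, write $y(\sigma)=\sum_{\varphi\in\sigma}y_\varphi$. The NO property enters only through the following lemma.

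**Lemma 5.1.** *Suppose that $|y_\varphi|\le2$ for all $\varphi$, and that $|y(\Omega)|\ge T\tau$ for some $T\ge1$. Then for all but at most $\mu^2$ seeds $j$, there are $\mu$ sibling nodes $\sigma$ that are $j$-active and satisfy $|y(\sigma)|\ge T$.*

*Proof.* We claim that some node has at least $\mu^2$ children with $|y(\sigma)|\ge T$. Suppose not, and let $m_h$ be the maximum of $|y(\sigma)|$ at depth $h$. Then $m_H\le2$ and $m_{h-1}\le\mu^2m_h+QT$. Induction gives $m_0\le QT(2\mu^2)^H$. Hence $|y(\Omega)|\le G2^H\mu^{3H}T<T\tau$, a contradiction.

Split $\mu^2$ such children into $\mu$ groups of size $\mu$. By Lemma 3.2, each group contains a $j$-active node for all but at most $\mu$ seeds. ∎

**The main structural lemma.** Let $E\subseteq\Omega$. A *character outside $E$* is a function $\chi(x)=\prod_\varphi z_\varphi^{x_\varphi}$, where $|z_\varphi|=1$ for all $\varphi$ and $z_\varphi=1$ on $E$. Put $y_\varphi=1-z_\varphi$. For $\psi:\{0,1\}^E\to\mathbb C$ with $|\psi|\le1$, define

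$$\Phi_j^a(\psi)=\mathbb E_{x\sim\mathcal P_j^a}[\psi(x_E)\chi(x)].$$

**Lemma 5.2.** *In this setting:*

1. *For all $j$ and $\psi$, we have $|\Phi_j^1(\psi)-\Phi_j^0(\psi)|\le2p\,(|E|+|y(\Omega)|)$.*
2. *If $|y(\Omega)|\ge(1+|E|)\mu\tau$, then for all but at most $\mu^2$ seeds $j$, we have $|\Phi_j^a(\psi)|\le2^{-\mu}$ for both $a$ and all $\psi$.*

The proof is in Section 7. Apply part 2 when its hypothesis holds, and part 1 otherwise. Since $2^{-\mu}\le1/K$, every character outside $E$ satisfies

$$\mathbb E_j\sup_\psi|\Phi_j^1(\psi)-\Phi_j^0(\psi)|\ \le\ 4(1+|E|)\mu\tau p\ =\ 4(1+|E|)\frac{\mu^{6H+1}}K.\tag{2}$$

**Compressing the coefficients.** Set

$$d=\lceil\log(VK)\rceil,\qquad M=\mu\tau,\qquad B=Vd\cdot d!\,V^d.$$

Note that $\log B=O(\log^2n)$. The next lemma is proved in Section 6.

**Lemma 5.3.** *For every $w\in\mathbb R^\Omega$ there are $w'\in\mathbb R^\Omega$, a set $E_w\subseteq\Omega$ with $|E_w|\le Md$, and a vector $\tilde w\in\mathbb Z^{\Omega\setminus E_w}$ with $\|\tilde w\|_1\le B$, such that the following hold.*

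1. *For both values of $a$,*
$$\mathbb E_j\sup_\theta\Pr_{x\sim\mathcal P_j^a}\big[\mathrm{pos}(\langle w,x\rangle-\theta)\ne\mathrm{pos}(\langle w',x\rangle-\theta)\big]\le5\mu^2/K.$$
2. *For every $v\in\{-1,0,1\}^\Omega$ vanishing on $E_w$, the numbers $\langle w',v\rangle$ and $\langle\tilde w,v\rangle$ have the same sign in $\{-,0,+\}$.*

### 5.1 Functions of Halfspaces

We first treat a single block. The coefficients are fixed, but the thresholds and the combining function may depend on the seed.

**Lemma 5.4.** *Let $c\le1/(10H^2)$, let $1\le\ell\le c\log n/\log\log n$, and fix $w_1,\dots,w_\ell\in\mathbb R^\Omega$. Then*

$$\mathbb E_j\sup_f\big|\mathbb E_{\mathcal P_j^1}f-\mathbb E_{\mathcal P_j^0}f\big|\le\mu^{11H}/K,$$

*where $f$ ranges over all Boolean functions of the bits $\mathrm{pos}(\langle w_s,x\rangle-\theta_s)$, $s\in[\ell]$, with arbitrary thresholds $\theta_s$.*

*Proof.* Apply Lemma 5.3 to each $w_s$. Replacing every $w_s$ by $w'_s$ changes the left side by at most $10\ell\mu^2/K$. Let $E=\bigcup_sE_{w_s}$, and put

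$$t_s(x)=\sum_{\varphi\notin E}\tilde w_{s,\varphi}x_\varphi\in\{-B,\dots,B\}.$$

Fix $x_E$. By part 2 of Lemma 5.3, the bit $\mathrm{pos}(\langle w'_s,x\rangle-\theta_s)$ is a nondecreasing function of $t_s(x)$. So $f$ is a sum of at most $2^\ell$ products $\prod_s\mathbb 1\{t_s(x)\in J_s\}$, where the $J_s$ are intervals in $\{-B,\dots,B\}$.

Expand each indicator in the Fourier basis of $\mathbb Z/(2B+1)$. Summing a geometric series shows that the coefficient at frequency $\xi\in\{-B,\dots,B\}$ has modulus at most $\kappa_\xi=1/\max\{1,2|\xi|\}$. Therefore

$$f(x)=\sum_{\xi\in\{-B,\dots,B\}^\ell}2^\ell\Big(\prod_s\kappa_{\xi_s}\Big)\,\psi_\xi(x_E)\,\exp\Big(\frac{2\pi\mathrm i}{2B+1}\sum_s\xi_st_s(x)\Big),\qquad|\psi_\xi|\le1.$$

Each exponential is a character outside $E$, and only the functions $\psi_\xi$ depend on $f$. Apply (2) to each term and use $\sum_\xi\kappa_\xi\le2+\ln B$. The quantity in the lemma is at most

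$$\frac{10\ell\mu^2}K+(4+2\ln B)^\ell\cdot4(1+\ell Md)\frac{\mu^{6H+1}}K.$$

By (1) and the bound on $\ell$, we have $(4+2\ln B)^\ell\le\mu$. Also $4(1+\ell Md)\le\mu^{4H+2}$. The total is at most $2\mu^{10H+4}/K\le\mu^{11H}/K$. ∎

Now let $f$ be a function of $\ell$ halfspaces on all $n$ variables. We pass from $\mathcal D_0$ to $\mathcal D_1$ in two steps.

First change the law of $X_i$ from $\mathcal P_j^0$ to $\mathcal P_j^1$. For fixed $i$, the coefficients on $X_i$ are fixed, and conditioning on $j$ and $Y_j$ affects only the thresholds. By Lemma 5.4, $\mathbb Ef$ changes by at most $\mu^{11H}/K$. Then change the law of $Y_j$, exchanging the roles of $i$ and $j$. We obtain

$$|\mathbb E_{\mathcal D_1}f-\mathbb E_{\mathcal D_0}f|\le2\mu^{11H}/K.\tag{3}$$

### 5.2 Functions of ANDs

**Lemma 5.5.** *Every AND $\mathcal A$ satisfies $\Pr[\mathcal A(x^0)\ne\mathcal A(x^1)]\le\mu^{7H}/K$.*

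*Proof.* Fix $i$, and let $W\subseteq\Omega$ index the variables of $X_i$ that occur in $\mathcal A$.

If $|W|<\tau$, then $x^0$ and $x^1$ agree on these variables except with probability $p\tau$.

If $|W|\ge\tau$, apply Lemma 5.1 with $y=\mathbb 1_W$ and $T=1$. For all but $\mu^2$ seeds, at least $\mu$ leaves of $W$ lie below active nodes. Given the rates, each of these falsifies its literal independently with probability at least $b$. So $\mathcal A(x^0)=\mathcal A(x^1)=0$ except with probability $\mu^2/K+2(1-b)^\mu\le p\tau$.

The same argument applies to $Y_j$. Outside the two exceptional events we have $\mathcal A(x^0)=\mathcal A(x^1)$, and $2p\tau\le\mu^{7H}/K$. ∎

### 5.3 Completing the Proof of Theorem 3.1

The advantage of $f$ on the output list is half the empirical mean of $f(x^1)-f(x^0)$.

There are at most $2^{n^3}$ functions covered by (3), and at most $3^n+1$ ANDs. By Hoeffding's bound and a union bound, with probability $1-o(1)$ the $n^6$ pairs estimate all the quantities in (3) and Lemma 5.5 to within $1/n$.

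Part (a) of the NO case now follows from (1), since $6/H<\varepsilon$. Part (b) follows in the same way, because a function of $\ell$ ANDs can differ on a pair only if one of the ANDs does. Together with Section 4, this proves the theorem. ∎

## 6 Compressing the Coefficients

This section proves Lemma 5.3 from Lemma 5.2. Fix $w\in\mathbb R^\Omega$. A set $I\subseteq\Omega$ is *$\rho$-separated* if the sums $w(J)$, for $J\subseteq I$, are pairwise more than $\rho$ apart. Subsets of a $\rho$-separated set are $\rho$-separated.

**Claim 6.1.** *Suppose that $\rho>0$ and that there are $M$ disjoint $\rho$-separated sets of size $d$. Then for both values of $a$,*

$$\mathbb E_j\sup_\theta\Pr_{x\sim\mathcal P_j^a}\big[|\langle w,x\rangle-\theta|\le2\rho V\big]\le5\mu^2/K.$$

*Proof.* Let $R=2\rho V$ and $\xi\sim\mathcal N(0,R^{-2})$. For every real $t$,

$$\mathbb 1\{|t|\le R\}\le2e^{-t^2/(2R^2)}=2\,\mathbb E_\xi e^{\mathrm i\xi t}.$$

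So the left side of the claim is at most $2\,\mathbb E_\xi\mathbb E_j\big|\mathbb E_xe^{\mathrm i\xi\langle w,x\rangle}\big|$.

Put $y_\varphi=1-e^{\mathrm i\xi w_\varphi}$. If $\operatorname{Re}y(\Omega)\ge M$, then part 2 of Lemma 5.2 with $E=\emptyset$ bounds the expectation over $j$ by $2\mu^2/K$. It therefore suffices to prove

$$\Pr_\xi[\operatorname{Re}y(\Omega)<M]\le12/K.\tag{4}$$

First draw $\xi$ from $\mathcal N(0,\rho^{-2})$ instead. For each of the $M$ separated sets $I$, let

$$c_I=\prod_{\varphi\in I}\Big|\frac{1+e^{\mathrm i\xi w_\varphi}}2\Big|^2=\prod_{\varphi\in I}\Big(1-\frac{\operatorname{Re}y_\varphi}2\Big)\ge1-\frac{\operatorname{Re}y(I)}2.$$

By separation,

$$\mathbb E\,c_I=4^{-d}\sum_{J,J'\subseteq I}e^{-(w(J)-w(J'))^2/(2\rho^2)}\le2^{-d}\sum_{t\in\mathbb Z}e^{-t^2/2}\le3\cdot2^{-d}.$$

All the numbers $\operatorname{Re}y_\varphi$ are nonnegative, so $\operatorname{Re}y(\Omega)<M$ implies $\sum_Ic_I\ge M/2$. By Markov's inequality this has probability at most $6\cdot2^{-d}$.

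The density of $\mathcal N(0,R^{-2})$ is everywhere at most $R/\rho=2V$ times that of $\mathcal N(0,\rho^{-2})$. So the probability in (4) is at most $12V2^{-d}\le12/K$. ∎

*Proof of Lemma 5.3.* If there are no $M$ disjoint $0$-separated sets of size $d$, put $\rho=0$. Otherwise, the values of $\rho\ge0$ for which $M$ disjoint $\rho$-separated sets of size $d$ exist form an interval $[0,\rho^*)$ with $0<\rho^*<\infty$, and we put $\rho=\rho^*/2$.

In both cases, a maximal family of disjoint $2\rho$-separated sets of size $d$ has fewer than $M$ members. Let $E_w$ be its union. Let $I$ be a maximal $2\rho$-separated subset of $\Omega\setminus E_w$. Then $|I|<d$.

For $\varphi\notin E_w\cup I$, two distinct subsets of $I\cup\{\varphi\}$ have sums within $2\rho$ of each other. Exactly one of them contains $\varphi$, since $I$ is separated. Hence for every $\varphi\notin E_w$, the coefficient $w_\varphi$ is within $2\rho$ of a number

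$$w'_\varphi=\sum_{\iota\in I}c_{\varphi\iota}w_\iota,\qquad c_{\varphi\iota}\in\{-1,0,1\}.$$

Set $w'=w$ on $E_w$. Then $|\langle w-w',x\rangle|\le2\rho V$ on the cube. Part 1 is immediate if $\rho=0$, and follows from Claim 6.1 otherwise.

For part 2, take $\tilde w=0$ if $I$ is empty. Otherwise consider the following linear system in $\omega\in\mathbb R^I$. For each integer vector $t\in[-V,V]^I$, require $\langle\omega,t\rangle\ge1$, $\langle\omega,t\rangle=0$ or $\langle\omega,t\rangle\le-1$, according to the sign of $\langle w_I,t\rangle$.

A positive multiple of $w_I$ is feasible. The constraint vectors include the standard basis, so the feasible region has a vertex. By Cramer's rule, a positive multiple of this vertex is an integer vector $\omega$ with $\|\omega\|_\infty\le d!\,V^d$.

Put $\tilde w_\varphi=\sum_\iota c_{\varphi\iota}\omega_\iota$, so that $\|\tilde w\|_1\le B$. Given $v$ as in part 2, let $t_\iota=\sum_{\varphi\notin E_w} c_{\varphi\iota}v_\varphi$. Then $\langle w',v\rangle=\langle w_I,t\rangle$ and $\langle\tilde w,v\rangle=\langle\omega,t\rangle$, and these have the same sign. ∎

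## 7 Main Structural Lemma

This section proves Lemma 5.2. Let $y=1-z$ with $|z|=1$, so that $|y|^2=2\operatorname{Re}y$. A bit $x$ with mean $\lambda\le1/4$ satisfies $\mathbb Ez^x=1-\lambda y$. We will use the estimates

$$|1-\lambda y|=\sqrt{1-\lambda(1-\lambda)|y|^2}\le e^{-\frac34\lambda\operatorname{Re}y},\tag{5}$$

$$\Big|\frac y{1-\lambda y}-y\Big|=\frac{\lambda|y|^2}{|1-\lambda y|}\le\operatorname{Re}y.\tag{6}$$

The second uses $|1-\lambda y|\ge1/2$.

Consider a product $F(t)=\prod_{\varphi\in\sigma}\big(1-(\alpha_\varphi+t)y_\varphi\big)$ on an interval where every $\alpha_\varphi+t$ lies in $[0,1/4]$. By (5) and (6),

$$|F|\le1,\qquad F'(t)=-F(t)\big(y(\sigma)+\Delta(t)\big),\qquad|\Delta(t)|\le\operatorname{Re}y(\sigma).\tag{7}$$

*Proof of part 1.* Condition on all the rates $\gamma$. Then $\psi(x_E)$ and $\chi(x)$ are independent, and both are bounded by $1$.

Changing $a$ from $0$ to $1$ changes the law of $x_E$ by at most $p|E|$ in total variation. So it changes $\mathbb E\psi$ by at most $2p|E|$. By (7) with $\sigma=\Omega$ and $t\in[0,p]$, it changes $\mathbb E\chi$ by at most $2p|y(\Omega)|$. Add the two bounds and average over $\gamma$. ∎

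*Proof of part 2.* Apply Lemma 5.1 with $T=(1+|E|)\mu$. Fix a seed $j$ for which there are $j$-active siblings $\sigma_1,\dots,\sigma_\mu$ with $|y(\sigma_s)|\ge T$. Fix $a$, and condition on the rates of all other nodes. It suffices to show that for every $e\in\{0,1\}^E$,

$$\big|\mathbb E[\mathbb 1\{x_E=e\}\chi(x)]\big|\le2^{-\mu}\Pr[x_E=e].\tag{8}$$

Indeed, we can then weight by $\psi(e)$, sum over $e$, and remove the conditioning.

The restrictions of $x$ to $\sigma_1,\dots,\sigma_\mu$ and to the remaining leaves are independent. So the expectation and the probability in (8) both factor over these parts. For the remaining leaves, the ratio of the two factors has modulus at most $1$. We show that the ratio has modulus at most $1/2$ for each $\sigma=\sigma_s$.

Given $\gamma_\sigma=t$, let $\pi(t)$ be the probability that $x$ agrees with $e$ on $E\cap\sigma$, and let $F(t)=\prod_{\varphi\in\sigma}(1-\lambda_\varphi y_\varphi)$. Recall that $y_\varphi=0$ on $E$. The ratio in question is $\int\pi F\big/\int\pi$, where all integrals are over $[b,2b]$.

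Every leaf of $\sigma$ has $\lambda_\varphi\in[b,1/4]$. The function $\pi$ is a product of at most $|E|$ factors $\lambda_\varphi$ or $1-\lambda_\varphi$, each at least $b$. Hence

$$|\pi'|\le\frac{|E|}b\,\pi,\qquad\max\pi\le\frac1b\int\pi+\int|\pi'|\le\frac{1+|E|}b\int\pi.$$

By (5) and (7), we also have

$$|F\Delta|\le\operatorname{Re}y(\sigma)\,e^{-\frac34b\operatorname{Re}y(\sigma)}\le1/b.$$

Now integrate the identity $y(\sigma)\,\pi F=\pi'F-\pi F\Delta-(\pi F)'$. This gives

$$|y(\sigma)|\,\Big|\int\pi F\Big|\le\int|\pi'|+\frac1b\int\pi+2\max\pi\le\frac{3(1+|E|)}b\int\pi.$$

Since $|y(\sigma)|\ge(1+|E|)\mu$, the ratio has modulus at most $3/(b\mu)\le1/2$. This proves (8). ∎

## 8 Matching Algorithms

This section proves Theorem 1.2. We handle frequent literals combinatorially and infrequent ones by a semidefinite program. A similar division is used in approximate graph coloring [Wig83, KMS98].

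Here $\varphi$ and $\psi$ range over the $2n$ literals, and $x_\varphi$ is the value of $\varphi$ at $x$. Let $S_1,S_2$ be the sets of literals in the two unknown clauses.

As in Valiant's algorithm, let $\mathcal N(\varphi)$ be the set of literals $\psi$ such that no 0-point satisfies both $\varphi$ and $\psi$. Define the halfspace

$$h_\varphi(x)=x_\varphi\wedge\bigvee_{\psi\in\mathcal N(\varphi)}x_\psi=\mathrm{pos}\Big(2n(x_\varphi-1)+\sum_{\psi\in\mathcal N(\varphi)}x_\psi-1\Big).$$

It rejects all 0-points. If $\varphi\in S_1$ then $\mathcal N(\varphi)\supseteq S_2$, so $h_\varphi=x_\varphi$ on all 1-points. The same holds for $\varphi\in S_2$. In particular, some $h_\varphi$ accepts a $1/(2n)$ fraction of the 1-points, which is the source of the easy $\Omega(1/n)$ bound.

**Lemma 8.1.** *Fix $\eta>0$ and any distribution on the 1-points. Let $\Lambda=\{\varphi:\Pr[x_\varphi=1]<\eta\}$. Call a 1-point* light *if it satisfies at most $s=4\eta n$ literals of $\Lambda$. Then either some $h_\varphi$ accepts mass at least $\eta$, or $S_1\cup S_2\subseteq\Lambda$ and the light points have mass at least $1/2$.*

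*Proof.* If no $h_\varphi$ accepts mass $\eta$, then $S_1\cup S_2\subseteq\Lambda$ by the preceding paragraph. The expected number of satisfied literals of $\Lambda$ is at most $2\eta n$. Apply Markov's inequality. ∎

### 8.1 One Halfspace

Assume that both labels occur, since otherwise a constant is perfect. Let

$$\mathrm{gap}(h)=\mathbb E[h\mid\text{label }1]-\mathbb E[h\mid\text{label }0].$$

If label $1$ has probability $q$, then $h$ has advantage at least $\mathrm{gap}(h)/2-|q-1/2|$, and a constant has advantage $|q-1/2|$. The better of the two has advantage at least $\mathrm{gap}(h)/4$. So it suffices to find a halfspace with gap $\Omega(\eta)$, where $\eta=1/\sqrt{n\log n}$.

Apply Lemma 8.1 to the conditional distribution of the 1-points. If some $h_\varphi$ accepts mass $\eta$, we are done. Otherwise we look for vectors $u_\varphi^+,u_\varphi^-$ of norm at most $2$, for $\varphi\in\Lambda$, such that the quantities

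$$v_\pm(x)=\Big\|\sum_{\varphi\in\Lambda}x_\varphi u_\varphi^\pm\Big\|^2$$

satisfy

$$\begin{aligned}
&v_+(x)=v_-(x)&&\text{on 0-points},\\
&v_+(x)\ge v_-(x)&&\text{on 1-points},\\
&v_+(x)\ge4\ \text{ and }\ v_-(x)\le(1-1/s)\,v_+(x)&&\text{on light points}.
\end{aligned}$$

This is a semidefinite program, and the scalars $u_\varphi^\pm=\mathbb 1\{\varphi\in S_1\}\pm\mathbb 1\{\varphi\in S_2\}$ are feasible. To see this, let $\alpha$ and $\beta$ count the satisfied literals of the two clauses, so that $v_\pm=(\alpha\pm\beta)^2$. On 0-points, $\alpha\beta=0$. On light points, $1\le\alpha,\beta\le s$, so $v_+-v_-=4\alpha\beta\ge(\alpha+\beta)^2/s$.

Given a solution, draw a standard Gaussian vector $\mathbf g$, and draw $\theta$ uniformly from the powers of two in $[1,2s]$. Define

$$h_\pm(x)=\mathrm{pos}\Big(\sum_{\varphi\in\Lambda}x_\varphi\langle\mathbf g,u_\varphi^\pm\rangle-\theta\Big).$$

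Let $\Psi$ be the standard Gaussian upper tail function, with $\Psi(\infty)=0$. Given $\theta$, the expectation of $h_+(x)-h_-(x)$ is

$$\Psi\big(\theta/\sqrt{v_+(x)}\big)-\Psi\big(\theta/\sqrt{v_-(x)}\big).\tag{9}$$

This is zero on 0-points and nonnegative on 1-points.

On a light point, $2\le\sqrt{v_+}\le2s$. So one of the $O(\log s)$ choices of $\theta$ has $t=\theta/\sqrt{v_+}\in(1/2,1]$. For this choice,

$$\theta/\sqrt{v_-}\ge t\,(1-1/s)^{-1/2}\ge t+1/(4s),$$

and (9) is $\Omega(1/s)$. Since $s=4\sqrt{n/\log n}$,

$$\mathbb E\big[\mathrm{gap}(h_+)+\mathrm{gap}(1-h_-)\big]=\Omega\Big(\frac1{s\log s}\Big)=\Omega(\eta).$$

Both $h_+$ and $1-h_-$ are halfspaces on the cube, and gaps are at most $1$. So polynomially many trials find a halfspace with gap $\Omega(\eta)$ with high probability.

For $\theta\ge1$, the function $v\mapsto\Psi(\theta/\sqrt v)$ is $O(1)$-Lipschitz on $[0,\infty)$. It therefore suffices to solve the program to additive error $n^{-3}$ and to use polynomially many bits of precision. This proves Theorem 1.2(a). ∎

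### 8.2 Fitting All the Points

We choose ORs, whose negations are the required ANDs. We delete a 1-point once the chosen ORs distinguish it from every 0-point. In each round, apply Lemma 8.1 to the uniform distribution on the remaining 1-points, with $\eta=n^{-1/2}$ and $s=4\sqrt n$.

If some $h_\varphi$ accepts an $\eta$ fraction, add the two ORs $x_\varphi$ and $\bigvee_{\psi\in\mathcal N(\varphi)}x_\psi$, and delete the accepted points. There are $O(\sqrt n\log m)$ such rounds.

Otherwise, add $O(s\log m)$ random ORs, each containing every literal of $\Lambda$ independently with probability $1/(2s)$. Let $I$ and $I'$ be the sets of literals of $\Lambda$ satisfied by a light point and by a 0-point, respectively. Then $|I|\le s$, and $I\ne I'$ because $S_1\cup S_2\subseteq\Lambda$.

- If $I'\not\subseteq I$, a random OR meets $I'$ and misses $I$ with probability at least $1/(4s)$.
- If $I'\subsetneq I$, it meets $I$ and misses $I'$ with probability at least $1/(4s)$.

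So with high probability all of the at most $m^2$ pairs are distinguished, and we can resample if they are not. We then delete the light points, which are at least half of those remaining. There are $O(\log m)$ such rounds.

The total number of ORs is $O(\sqrt n\log^2m)$. This proves Theorem 1.2(b). ∎
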